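\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A sharp lower bound for the $1/n$ term in the risk of estimators of location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much an estimator of location can gain on the normal approximation when the Fisher information is given. For symmetric bowl-shaped losses that are continuous at zero and grow at most polynomially, we find the smallest possible term of order $1/n$ in the minimax risk. The bound holds for every fixed density with finite Fisher information, and uniformly over all symmetric ones. It is attained by the maximum likelihood estimator for a power of the cosine, a power of the hyperbolic secant, or the normal density. An example shows that, for short confidence intervals, uniformity fails without symmetry.
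\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{}{{\small A SHARP BOUND FOR THE $1/n$ TERM IN ESTIMATION OF LOCATION}}

\section{Lower bounds}

Venetiaan (2007, 2009a) expanded the distribution function and the quantiles of the maximum likelihood estimator of location. For a two-sided confidence interval the first correction has order $1/n$, and its sign depends on the density. We ask how favourable this correction can be if both the density and the estimator are free and only the Fisher information is prescribed.

For symmetric densities with information one, and fixed $z>0$, the answer is
\begin{equation}\label{intro}
\begin{split}
&\sup_f\,\sup_T\,\inf_{\theta\in\mathbb R}P_\theta(\sqrt n\,|T-\theta|\le z)\\
&\qquad=2\Phi(z)-1+\frac{z\phi(z)}{54n}\bigl(\sqrt{9+z^2}-2z\bigr)^2+o(1/n).
\end{split}
\end{equation}
The supremum is taken before the limit, so the density may depend on $n$. The right hand side is also an upper bound for every fixed density with information one, symmetric or not. The normal law attains it only at $z=\sqrt3$, that is, at confidence level $91.7\%$. We prove the corresponding result for general losses.

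Finite Fisher information is enough for the first order bound of H\'ajek (1972). Higher order bounds are due to Pfanzagl and Wefelmeyer (1978) and Akahira (1996), among others. Closest to our subject are Klaassen and Venetiaan (2010), who prove third and fourth order efficiency of the maximum likelihood estimator among all equivariant estimators of location. These results concern one smooth model, and the bounds depend on its higher derivatives. The same holds for the longer expansion of Venetiaan (2009b). Finite sample inequalities for equivariant estimators were studied by Klaassen (1981). Gupta, Lee, Price and Valiant (2022) bound the interval length up to a factor $1+o(1)$, for densities smoothed by a normal kernel and confidence levels tending to one. We know of no earlier sharp bound of order $1/n$ in terms of the information alone, apart from the Cram\'er--Rao bound for quadratic loss.

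Minimizing Venetiaan's coefficient over smooth densities is a short computation, given in Section 3. It does not prove (\ref{intro}), since the moments in that coefficient may be infinite, the score may be lattice valued, and the expansion is not uniform in the density. Sections 4 and 5 deal with these difficulties. Section 6 contains the examples.

\section{A bound for the risk of an estimator of location}

Let $X_1,\dots,X_n$ be independent with density $f(\cdot-\theta)$, where $f$ is known. Let $\cF$ be the class of absolutely continuous densities with $\int f'^2/f=1$, and $\cF_s$ the class of its even members. Any finite information can be made equal to one by a change of scale. We write $\psi_1=f'/f$, $\rho=-\log f$ and $u=\sqrt f$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, so $\|u\|=1$ and $\|u'\|=\frac12$. The maximum likelihood estimator is $\hat\theta_n$, the variable $Z$ is standard normal, and $\bar\Phi=1-\Phi$.

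A \emph{loss} is an even function $L\not\equiv0$ with $L(0)=L(0+)=0$ that is nondecreasing and left continuous on $(0,\infty)$ and is bounded by a polynomial. For any random variable $V$ we then have $EL(V)=\int_0^\infty P(|V|>z)\,dL(z)$. The minimax risk over all estimators is
\[
R_n(f)=\inf_T\,\sup_{\theta\in\mathbb R}E_\theta L\bigl(\sqrt n(T-\theta)\bigr).
\]
Put $M_j=\int_0^\infty z^j\phi(z)\,dL(z)$ and
\begin{equation}\label{const}
\zeta=\sqrt{\frac{M_3}{M_1}},\qquad
\gamma_L=\frac{M_1}{54}\bigl(\sqrt{9+\zeta^2}-2\zeta\bigr)^2,\qquad
c_L=\frac13-\frac{\sqrt{9+\zeta^2}}{6\zeta}<\frac16 .
\end{equation}
For $c<\frac13$ let $k=\sqrt{|c|(1-c)}$ and define the density
\[
f_c(x)\propto
\begin{cases}
(\cos kx)^{1/c}\,1\{|kx|<\pi/2\},&c>0,\\
e^{-x^2/2},&c=0,\\
(\cosh kx)^{1/c},&c<0.
\end{cases}
\]

\begin{theorem}\label{main}
Let $L$ be a loss and $c=c_L$.

{\rm(a)} For every $f\in\cF$,
\[
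\liminf_{n\to\infty}n\{R_n(f)-EL(Z)\}\ge-\gamma_L .
\]
If equality holds, then $f$ is a translate of $f_c$ or, when $c>0$, a mixture of such translates with nonoverlapping supports.

{\rm(b)} $\inf_{f\in\cF_s}R_n(f)=EL(Z)-\gamma_L/n+o(1/n)$.

{\rm(c)} The density $f_c$ belongs to $\cF_s$, and under it the risk of $\hat\theta_n$ equals $EL(Z)-\gamma_L/n+o(1/n)$.
\end{theorem}

The loss $1\{|x|>z\}$ has $\zeta=z$ and gives (\ref{intro}). At the $95\%$ level the best density is a cosine to a power close to $35$, and its advantage over the normal law is worth about $0.002$ observations. At $z^2=3/8$ the logistic density is best. At $z=\sqrt3$ every non-normal $f\in\cF$ is strictly worse than the normal density for all large $n$.

The loss $|x|^r$, $r>0$, has $\zeta^2=r+1$, and the risk in (b) becomes
\[
E|Z|^r\Bigl\{1-\frac{r\,(\sqrt{r+10}-2\sqrt{r+1}\,)^2}{108\,n}+o(1/n)\Bigr\}.
\]
The correction vanishes only for $r=2$, the case of the Cram\'er--Rao inequality.

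\begin{theorem}\label{finite}
For all $f\in\cF_s$, $n\ge1$, $z>0$ and every estimator $T$,
\[
\inf_\theta P_\theta(\sqrt n\,|T-\theta|\le z)\le2\Phi(z)-1+\frac{z(2+z^2)\phi(z)}{n}.
\]
\end{theorem}

\begin{theorem}\label{skew}
There are log-concave densities $f_n\in\cF$ such that, for every sufficiently small $z>0$,
\[
\lim_{n\to\infty}P_0(\sqrt n\,|\hat\theta_n|\le z)>2\Phi(z)-1 .
\]
\end{theorem}

Thus $\cF_s$ cannot in general be replaced by $\cF$ in Theorem \ref{main}(b), even in the leading term. We do not know whether it can be so replaced for intervals with large $z$.

\section{An inequality for the coefficients of the expansion}

Let $H^2$ be the Sobolev space of functions with two derivatives in $L^2(\mathbb R)$. Integrals with a function $w\ge0$ in a denominator are taken over $\{w>0\}$. Inequality (\ref{bernis}) below is known (cf. Lions and Villani (1995), Bernis (1996)).

\begin{lemma}\label{parts}
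Let $0\le w\in H^2$ and $\beta=2w'/w$. Then
\begin{equation}\label{bernis}
\int\frac{w'^4}{w^2}=3\int\frac{w''w'^2}{w}\le9\|w''\|^2 .
\end{equation}
For bounded continuous $g$ put $g^*(y)=yg(y)-\frac2y\int_0^ysg(s)\,ds$, with $g^*(0)=0$. Then for every $\lambda>0$,
\begin{equation}\label{stein}
2\lambda\int w''w'g(\lambda\beta)=\int w'^2g^*(\lambda\beta).
\end{equation}
\end{lemma}

\begin{proof}
Integrate the derivative of $w'^3/(w+\epsilon)$. This gives the equality in (\ref{bernis}) with $w+\epsilon$ in the denominators, and the Cauchy--Schwarz inequality gives the bound. Now let $\epsilon\downarrow0$, using monotone and then dominated convergence.

In (\ref{stein}) we may take $\lambda=1$, after replacing $g$ by $g(\lambda\,\cdot)$. With $G(y)=\int_0^ysg(s)\,ds$ we have on $\{w>0\}$
\[
\{w^2G(\beta)\}'=4w''w'g(\beta)-2w'^2g^*(\beta).
\]
The right hand side is integrable by (\ref{bernis}). Moreover $|w^2G(\beta)|\le2w'^2\sup|g|$, and $w'$ vanishes at the zeros of $w$ and at infinity. Hence the integral over each component of $\{w>0\}$ is zero.
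\end{proof}

For a variable $Y$ with mean zero, variance one and finite fourth moment, put $\eta_3=EY^3$, $\eta_4=EY^4$ and $v=\eta_4-\eta_3^2-1$. When $v>0$, define
\[
K_0=1+\frac{(4+v+\eta_3^2)^2}{9v},\qquad
\Gamma(z,K)=z^2\Bigl(K-3-\frac{\eta_3^2}3\Bigr)+v-2 .
\]
With $\sigma=\sqrt{9+z^2}$, expanding the squares shows that
\begin{equation}\label{square}
\Gamma(z,K_0)=-\frac29(\sigma-2z)^2+\frac z9(2\sigma-z)\eta_3^2
+\frac{\{\sigma v-z(4+\eta_3^2)\}^2}{9v}.
\end{equation}
The last two terms are nonnegative. Both vanish exactly when $\eta_3=0$ and $v=4z/\sigma$.

\begin{lemma}\label{bessel}
Let $f\in\cF$ and $u\in H^2$. Take $Y=\psi_1(X)$, where $X$ has density $f$, and put $K_f=16\|u''\|^2$. Then $\eta_4<\infty$, $v>0$ and $K_f\ge K_0$. If $K_f=K_0$ and $\eta_3=0$, then $f$ has the form in Theorem {\rm\ref{main}(a)} with $c=(v-2)/(3v)$.
\end{lemma}

\begin{proof}
By (\ref{bernis}), $\eta_4$ is finite. The functions $u$, $u\psi_1$ and $u(\psi_1^2-\eta_3\psi_1-1)$ are orthogonal, with squared norms $1$, $1$ and $v$. Their inner products with $4u''$ are $-1$, $0$ and, by (\ref{bernis}), $1+\eta_4/3=(4+v+\eta_3^2)/3$. So $v>0$, and $K_f\ge K_0$ is Bessel's inequality.

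Suppose that equality holds and $\eta_3=0$. Then $4u''=-u+(1-2c)u(\psi_1^2-1)$. On $\{f>0\}$ this reads $\psi_1'=-(1-c)-c\psi_1^2$, which for $c\ne0$ means $(f^c)''=-c(1-c)f^c$. Also $f$ tends to zero at both ends of each component of $\{f>0\}$. Hence on each component $f$ is a multiple of a translate of $f_c$, and the component is the whole positivity set of that translate.
\end{proof}

In the notation of Venetiaan (2007), $K_f-3=4\eta_2-\frac53\eta_4-3$ is the coefficient $k_{41}$ of the fourth cumulant of $\sqrt n\hat\theta_n$. The coefficient of $1/n$ in the Cornish--Fisher expansion is $B=\frac z{24}\{\Gamma(z,K_f)+\frac13\eta_3^2\}$. For the smooth densities of that paper and $z>0$ we therefore get
\[
k_{41}\ge\frac{4\eta_3^2-2}{9},\qquad B\ge-\frac z{108}\bigl(\sqrt{9+z^2}-2z\bigr)^2 .
\]
This explains the constant in (\ref{intro}). The proofs below do not use that expansion.

\section{Expansion for the error of the best test}

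Throughout, $\delta=z/\sqrt n$. In this section $C$ denotes absolute constants.

\subsection{Reduction to a Fourier integral}

Let
\[
e_n(z)=\int\min\Bigl\{\prod_{i=1}^nf(x_i-\delta),\prod_{i=1}^nf(x_i+\delta)\Bigr\}dx,\qquad
\Delta_n(z)=e_n(z)-2\bar\Phi(z).
\]
So $e_n$ is the least sum of error probabilities for testing two parameters at distance $2\delta$. The link between such tests and intervals of fixed length is classical (cf. Huber (1968)).

\begin{lemma}\label{test}
For every loss, $R_n(f)-EL(Z)\ge\int_0^\infty\Delta_n(z)\,dL(z)$.
\end{lemma}

\begin{proof}
Fix $T$ and $z$, and put $F(\theta)=P_\theta(T<\theta-\delta)$. Only countably many level sets of $T$ have positive Lebesgue measure. Hence $P_\theta(T>\theta+\delta)+F(\theta+2\delta)\ge e_n(z)$ for almost all $\theta$, and so
\[
P_\theta(|T-\theta|>\delta)\ge e_n(z)+F(\theta)-F(\theta+2\delta).
\]
The average of the left hand side over $0\le\theta\le N$ is at least $(e_n(z)-2\delta/N)_+$. Integrate with respect to $dL(z)$ and let $N\to\infty$.
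\end{proof}

Put $a=u(\cdot-\delta)$, $b=u(\cdot+\delta)$ and $\ell=\log(b/a)\in[-\infty,\infty]$, and let
\[
A(t)=\int_{ab>0}ab\,e^{it\ell}\,dx,\qquad Q=Q(t)=\tfrac12z^2(1+t^2).
\]
Where it is positive, the minimum in $e_n$ equals $\prod a(x_i)b(x_i)\,\exp(-|\sum\ell(x_i)|)$. Since $e^{-|x|}$ is the Cauchy characteristic function,
\begin{equation}\label{fourier}
e_n(z)=\frac1\pi\int\frac{A(t)^n}{1+t^2}\,dt,\qquad
2\bar\Phi(z)=\frac1\pi\int\frac{e^{-Q}}{1+t^2}\,dt .
\end{equation}
The second formula is the first one for $f=\phi$. For polynomials $p$ we also have
\begin{equation}\label{gauss}
\frac1\pi\int\frac{Qe^{-Q}p(t)}{1+t^2}\,dt=z\phi(z)\,Ep(Z/z).
\end{equation}

\subsection{Computation of the transform}

Define $h=h_n(z)>0$ by
\[
\|b-a\|^2=\delta^2(1-h^2/12),
\]
and put $\bar h_n=h_n(1)$. If $\hat u$ is the unitary Fourier transform of $u$, then
\begin{equation}\label{h}
h^2=48\int\omega^2\Bigl(1-\frac{\sin^2\delta\omega}{\delta^2\omega^2}\Bigr)|\hat u(\omega)|^2d\omega .
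\end{equation}
The bracket lies between two positive multiples of $\min(\delta^2\omega^2,1)$. Hence
\begin{equation}\label{compare}
C^{-1}\min(z,1)\,\bar h_n\le h_n(z)\le C\max(z,1)\,\bar h_n ,
\end{equation}
and $\bar h_n\to0$ for every fixed $f\in\cF$. We shall expand in powers of $h$. This has order $n^{-1/2}$ when $u\in H^2$ and is larger otherwise.

Let $\nu(dx)=\delta^{-2}(b-a)^2dx$, a measure of mass $1-h^2/12$. We define a random variable $S$ in two steps. First draw $x$ from $\nu$, normalized. If $\ell=\ell(x)$ is finite, let $S/\ell$ have density
\begin{equation}\label{S}
\frac{\ell\sinh(\ell(1-r))}{\cosh\ell-1},\qquad0<r<1 .
\end{equation}
If $\ell=\pm\infty$, let $\pm S$ be standard exponential. The construction resembles the zero bias transformation of Goldstein and Reinert (1997). Write $\chi(t)=Ee^{itS}$.

\begin{lemma}\label{rep}
For all real $t$, \ $A(t)=1-(1-h^2/12)\,Q\chi(t)/n$.
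\end{lemma}

\begin{proof}
Since $\|a\|=\|b\|=1$,
\[
1-A(t)=\int\Bigl\{\frac{a^2+b^2}2+it\,\frac{b^2-a^2}2-ab\,e^{it\ell}\Bigr\}dx .
\]
Where $ab>0$, the integrand is $ab$ times
\[
\cosh\ell+it\sinh\ell-e^{it\ell}=(1+t^2)\int_0^\ell\sinh(\ell-s)e^{its}ds .
\]
As $ab(\cosh\ell-1)=\frac12(b-a)^2$, it equals $\frac12(b-a)^2(1+t^2)E(e^{itS}\mid x)$. This remains true where $\ell=\pm\infty$, because $1\pm it=(1+t^2)/(1\mp it)$.
\end{proof}

\emph{Proof of Theorem \ref{finite}.}
For even $f$, the reflection $x\mapsto-x$ interchanges $a$ and $b$, so $A$ is real. Let $N\in\{n,n+1\}$ be even, let $s\ge\sqrt N\|b-a\|$, and put $q=\frac12s^2(1+t^2)$. By Lemma \ref{rep},
\[
A(t)^N\ge(1-q/N)_+^N\ge e^{-q}(1-q^2/N).
\]
For $q\le N$ the last step follows from $e^q(1-q/N)^N\ge(1-q^2/N^2)^N$, and for $q>N$ it is trivial. An extra observation cannot increase the testing error at fixed $\delta$. So (\ref{fourier}) and (\ref{gauss}) give
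\begin{equation}\label{sym1}
e_n(z)\ge2\bar\Phi(s)-\frac{s(1+s^2)\phi(s)}{2N}.
\end{equation}
Take $s=z\sqrt{N/n}$. Then $0\le s-z\le z/(2n)$ and $s(1+s^2)/(2N)\le z(1+z^2)/n$, whence
\begin{equation}\label{sym2}
\Delta_n(z)\ge-z(2+z^2)\phi(z)/n,\qquad f\in\cF_s .
\end{equation}
Apply Lemma \ref{test} to the loss $1\{|x|>z\}$. \endproof

\subsection{Smoothing the root density}

Put
\[
w(x)=\frac1{2\delta}\int_{-\delta}^\delta u(x+s)\,ds,\qquad
\bar u=\frac{a+b}2,\qquad\lambda_n=\frac\delta h,\qquad y=\frac{2\lambda_nw'}{w}.
\]
Then $0\le w\in H^2$, $2\delta w'=b-a$ and $\nu(dx)=4w'^2dx$.

\begin{lemma}\label{smooth}
If $h\le1$, then
\begin{gather}
\|4\lambda_nw''\|\le1,\qquad\lambda_n\le\tfrac{12}{11},\qquad\int y^2d\nu\le9,\label{s1}\\
\|w-u\|+\|w'-u'\|\le Ch,\qquad
\nu(|w/\bar u-1|>\epsilon)\le Ch^2/\epsilon^2\quad(\epsilon>0),\label{s2}
\end{gather}
and $ES^2\le Ch^2$.
\end{lemma}

\begin{proof}
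The Fourier multipliers that produce $w$ and $\bar u$ are $\sin(\delta\omega)/(\delta\omega)$ and $\cos\delta\omega$. We have $x^2\sin^2x\le3(x^2-\sin^2x)$. For $0<|x|<\pi$ this follows from the series $\sin^{-2}x=x^{-2}+\frac13+\cdots$, whose coefficients are positive, and for $x^2\ge\frac32$ it is obvious. With (\ref{h}) it gives the first bound in (\ref{s1}). The second follows from $\frac{11}{12}\le4\|w'\|^2\le4\|w\|\|w''\|\le1/\lambda_n$, and the third from (\ref{bernis}).

Clearly $\|w-u\|\le\delta\|u'\|\le Ch$. Comparing multipliers with (\ref{h}) gives $\|w'-u'\|\le Ch$ and $\|w-\bar u\|\le C\delta h$. On the set in (\ref{s2}) we have $|b-a|\le2\bar u\le2|w-\bar u|/\epsilon$, which bounds its measure as stated.

Finally, $\nu$-almost everywhere,
\begin{equation}\label{tanh}
2\tanh(\ell/2)=(b-a)/\bar u=hy\,w/\bar u .
\end{equation}
We always have $|S|\le|\ell|$, and for $|\ell|\ge1$ the conditional density of $S$ is at most $Ce^{-|s|}$. Hence $E(S^2\mid x)\le C\tanh^2(\ell/2)$. This is at most $Ch^2y^2$ where $|w/\bar u-1|\le1$, and the remaining set has measure at most $Ch^2$.
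\end{proof}

\subsection{Bounding the tails of the integral}

The division into blocks in the next proof goes back to Esseen (1945).

\begin{lemma}\label{tail}
Let $n\ge2$, $h\le1$ and $1\le t_0\le1/(4\delta)$. Suppose that $|1-\chi|\le\frac18$ on $[-t_0,t_0]$. On this interval $A^n=e^{-Q+D}$, where
\begin{equation}\label{D}
D=Q\{1-(1-h^2/12)\chi\}+D_1,\quad|D_1|\le\frac{Q^2}n\le\frac Q{16},\quad|D|\le\frac Q2 .
\end{equation}
Moreover, for $t_1\ge t_0$,
\begin{equation}\label{block}
\int_{|t|>t_1}\frac{|A|^n+e^{-Q}}{1+t^2}\,dt\le\frac{Ce^{-z^2/8}}{z\,t_0t_1}.
\end{equation}
\end{lemma}

\begin{proof}
On $[-t_0,t_0]$ we have $|1-A|\le Q/n\le\delta^2t_0^2\le\frac1{16}$. So (\ref{D}) holds with $D_1=n(\log A+1-A)$.

Let $j$ be the largest even integer not exceeding $n$. Then $|A|^j$ is the Fourier transform of a positive measure. The triangle $\Lambda(t)=(1-|t|/t_0)_+$ has a nonnegative Fourier transform. Therefore, for every $s$,
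\[
\int|A(t)|^j\Lambda(t-s)\,dt\le\int|A|^j\Lambda\,dt\le\int e^{-Q/4}dt\le Ce^{-z^2/8}/z .
\]
Since $|A|\le1$, the integral of $|A|^n$ over any interval of length $t_0$ is at most $Ce^{-z^2/8}/z$. The same is true of $e^{-Q}$. Now use $\sum_{i\ge0}(t_1+it_0)^{-2}\le2/(t_0t_1)$.
\end{proof}

By Lemma \ref{smooth}, $|1-\chi(t)|\le Ch|t|$ and $\delta\le Ch$. So there is an absolute $\epsilon_0\in(0,1)$ such that Lemma \ref{tail} applies with $t_0=\epsilon_0/h$ whenever $h\le\epsilon_0$.

\subsection{Finding the leading term}

In the next proposition $n$ may run through a subsequence.

\begin{proposition}\label{lead}
Let $f_n\in\cF$ satisfy $\bar h_n\to0$. Suppose that the law of the score $f_n'/f_n$ under $f_n$ converges weakly to that of $Y$. Fix $z>0$.

{\rm(i)} If $n\bar h_n^2\to\infty$, then $\liminf h^{-2}\Delta_n(z)\ge z\phi(z)/48$.

{\rm(ii)} If $n\bar h_n^2$ is bounded, then $Y$ has mean zero, variance one, finite fourth moment and $v>0$. Moreover, with $K(z)=\liminf h^2/\delta^2$,
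\[
\liminf n\Delta_n(z)\ge\frac{z\phi(z)}{12}\,\Gamma\bigl(z,\max\{K_0,K(z)\}\bigr).
\]
\end{proposition}

\begin{proof}
By (\ref{compare}), $h\to0$. Let $\mu_n$ be the image of $\nu$ under $y$. Take a subsequence that realizes the lower limit in question. By (\ref{s1}) we may assume that $\lambda_n\to\lambda$ and that $\mu_n$ converges weakly to a probability measure $\mu$, with finite first and second moments $m_1$ and $m_2$. In case (i) $\lambda=0$, and in case (ii) $\lambda>0$.

\emph{Step 1: the limit laws.}
By (\ref{s2}) and (\ref{tanh}), $\ell/h-y\to0$ in $\nu$-measure. The density (\ref{S}) tends to $2(1-r)$ as $\ell\to0$. Hence $S/h$ converges in law to a product $V$ of two independent variables, one with density $2(1-r)$ on $(0,1)$ and one with law $\mu$. We have $EV=m_1/3$ and $EV^2=m_2/6$. Since $ES^2\le Ch^2$, uniform integrability and Fatou's lemma give
\begin{equation}\label{Smom}
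ES/h\to m_1/3,\qquad\liminf h^{-2}E(1-\cos tS)\ge t^2m_2/12 .
\end{equation}
By Lemma \ref{rep}, uniformly for bounded $s$,
\begin{equation}\label{Psi}
A(s/h)=1-\lambda_n^2\{\Psi(s)+o(1)\},
\end{equation}
where
\[
\Psi(s)=\frac{s^2}2Ee^{isV}=\int\frac{1+isy-e^{isy}}{y^2}\,\mu(dy).
\]
The integrand is read as $s^2/2$ at $y=0$.

By (\ref{s2}), $w/u-1$ and $(w'-u')/u$ tend to zero in $L^2(f_n)$, and $\int|w^2-f_n|\to0$. So the law of $\beta=2w'/w$ under $w^2dx$ converges to that of $Y$. Also $EY=0$, because the scores have mean zero and variance one. Now $\nu(dx)=\beta^2w^2dx$ and $y=\lambda_n\beta$. Testing against continuous functions of compact support gives
\begin{equation}\label{ident}
\lambda^2\mu(dy)=y^2P(\lambda Y\in dy)\qquad\text{if }\lambda>0 .
\end{equation}
In that case $EY^2=1$, $m_1=\lambda\eta_3$ and $m_2=\lambda^2\eta_4$.

\emph{Step 2: a moment inequality.}
Put $W=4\lambda_nw''$. By (\ref{s1}) and (\ref{stein}),
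\begin{equation}\label{W}
\|W\|\le1,\qquad\int W\cdot2w'g(y)\,dx=\int g^*d\mu_n .
\end{equation}
Take $g(y)=\max(-N,\min(y,N))$. Then $g^*(y)=\frac13\min(y^2,N^3/|y|)$, and
\[
\int w\cdot2w'g(y)\,dx=\lambda_n\int\frac{g(y)}y\,\mu_n(dy).
\]
The functions $g$, $g^2$, $g^*$ and $g(y)/y$ are bounded and continuous. Form the Gram matrix of $W$, $w$, $2w'$ and $2w'g(y)$, and raise its first entry to $1$. Let $n\to\infty$ and then $N\to\infty$. We find that
\[
\begin{pmatrix}
1&-\lambda&0&m_2/3\\
-\lambda&1&0&\lambda\\
0&0&1&m_1\\
m_2/3&\lambda&m_1&m_2
\end{pmatrix}
\]
is nonnegative definite. Put $\tau=m_2-m_1^2-\lambda^2$. The Schur complement of the middle block gives
\begin{equation}\label{schur}
\tau\ge0,\qquad9\tau(1-\lambda^2)\ge(\tau+4\lambda^2+m_1^2)^2 .
\end{equation}

\emph{Step 3: excluding lattices.}
We claim that if $\mu$ is carried by an arithmetic progression, then $\mu(\{0\})=1$. Indeed, then $\mu((0,\epsilon))=0$ for some $\epsilon>0$. Let $g\ge0$ be continuous, not identically zero, and supported in $(0,\epsilon)$. Passing to the limit in (\ref{W}) gives $|\int g^*d\mu|^2\le\int g^2d\mu=0$. But $g^*=0$ on $(-\infty,0]$ and $g^*<0$ on $[\epsilon,\infty)$. So $\mu((0,\infty))=0$, and likewise $\mu((-\infty,0))=0$.

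The claim shows that $\re\Psi(s)>0$ for $s\ne0$. If $\lambda>0$, then $1-\lambda^2\Psi(s)=Ee^{is\lambda Y}$ by (\ref{ident}). Its modulus is less than one for $s\ne0$, since otherwise $\mu$ would be carried by a progression and have no mass at zero. In both cases (\ref{Psi}) shows that, for every $N>\epsilon_0$, there is a $\kappa>0$ such that for large $n$
\[
|A(t)|^n\le(1-\kappa\lambda_n^2)^n\le e^{-\kappa z^2/h^2},\qquad\epsilon_0/h\le|t|\le N/h .
\]
Combine this with (\ref{block}) for $t_0=\epsilon_0/h$ and $t_1=N/h$, and let $N\to\infty$. It follows that the range $|t|>\epsilon_0/h$ contributes $o(h^2)$ to the first integral in (\ref{fourier}). This is clear for the second.

\emph{Step 4: the central range.}
Let $|t|\le\epsilon_0/h$. Write $O_*(h^j)$ for a term bounded by $h^j$ times a polynomial in $|t|$ that does not depend on $n$. Since $1/n=O(h^2)$ and $ES^2=O(h^2)$, we have $D_1=-Q^2/(2n)+O_*(h^3)$, and
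\begin{align*}
\re D&=Q\Bigl\{\frac{h^2}{12}+E(1-\cos tS)-\frac Q{2n}\Bigr\}+O_*(h^3),\\
\im D&=-Qt\,ES+O_*(h^2).
\end{align*}
Because $|D|\le Q/2$,
\[
\re A^n-e^{-Q}=e^{-Q}\{\re D-\tfrac12(\im D)^2\}+e^{-Q/2}O_*(h^3).
\]
Insert this in (\ref{fourier}) and divide by $h^2$. Use (\ref{Smom}), with Fatou's lemma for the nonnegative term $E(1-\cos tS)$ and dominated convergence for the others. We get the lower bound (\ref{gauss}) with
\[
p(t)=\frac{1+t^2m_2}{12}-\frac{\lambda^2(1+t^2)}4-\frac{z^2t^2(1+t^2)m_1^2}{36}.
\]
That is,
\begin{equation}\label{limit}
\liminf\frac{\Delta_n(z)}{h^2}\ge\frac{\phi(z)}{12z}\Bigl\{z^2\Bigl(1-3\lambda^2-\frac{m_1^2}3\Bigr)+\tau-2\lambda^2\Bigr\}.
\end{equation}

\emph{Step 5: conclusion.}
If $\lambda=0$, then (\ref{schur}) gives $9\tau\ge(\tau+m_1^2)^2\ge4\tau m_1^2$. So $m_1^2\le9/4$, also when $\tau=0$. The braces in (\ref{limit}) are then at least $z^2/4$, which proves (i).

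If $\lambda>0$, then $\tau=\lambda^2v$, and (\ref{schur}) gives $v>0$ and $\lambda^{-2}\ge K_0$. Also $\lambda^{-2}\ge K(z)$. The braces equal $\lambda^2\Gamma(z,\lambda^{-2})$, and $nh^2\to z^2/\lambda^2$. This proves (ii).
\end{proof}

\subsection{An integrable lower bound}

For symmetric densities, (\ref{sym2}) allows us to integrate Proposition \ref{lead} over $z$. For a fixed density without symmetry we use the following lemma.

\begin{lemma}\label{dom}
For every $f\in\cF$ there is a constant $C_f$ such that, for all large $n$ and all $z>0$, \ $\Delta_n(z)\ge-C_f\bar h_n^2e^{-z^2/10}$.
\end{lemma}

\begin{proof}
First let $z\ge1$. By (\ref{compare}) it suffices to show that $\Delta_n(z)\ge-Ch^2e^{-z^2/8}$. If $h>\epsilon_0$, this follows from $e_n\ge0$. If $h\le\epsilon_0$, take $t_0=\epsilon_0/h$. On $[-t_0,t_0]$, Lemma \ref{smooth} and (\ref{D}) give
\[
|\re D|\le CQh^2(1+t^2),\qquad|D|^2\le CQ^2h^2(1+t^2).
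\]
Hence $|\re A^n-e^{-Q}|\le Ch^2(1+t^2)e^{-Q/4}$ there. Now use (\ref{fourier}) and (\ref{block}).

Next let $z<1$. For large $n$ we have $h\le1$ for all such $z$, and $1/n\le2\bar h_n^2$ by (\ref{s1}). So it suffices to show that $\Delta_n(z)\ge-C_fz/n$.

As $\delta\to0$, we have $(b-a)/\delta\to2u'$ and $\bar u\to u$ in $L^2$. Thus $\nu$ converges in total variation to $4u'^2dx$, which is carried by $\{u>0\}$. By the first equality in (\ref{tanh}), $\ell/\delta$ is tight under $\nu$. Since $|S|\le|\ell|$, there is an $N\ge1$, depending on $f$, such that $P(|S|>N\delta)\le\frac1{32}$ for all small $\delta$. For large $n$, Lemma \ref{tail} therefore applies with $t_0=1/(16N\delta)$. The range $|t|>t_0$ contributes at most $C_fz/n$ in absolute value to $\Delta_n(z)$.

For $|t|\le t_0$ put $Q_*=(1-h^2/12)Q$ and $\alpha=1-\re\chi$. By (\ref{D}), $A^n$ differs from $e^{-Q_*\chi}$ by at most $Q^2e^{-Q/2}/n$. Since $\frac34Q\le Q_*(1-\alpha)\le Q(1-\alpha)$,
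\[
\re e^{-Q_*\chi}\ge e^{-Q}(1+Q\alpha)-\tfrac12Q^2(\im\chi)^2e^{-3Q/4}.
\]
From $E\sin^2tS\le2\alpha$ and the Cauchy--Schwarz inequality we get $|\im\chi|\le N\delta|t|+\sqrt\alpha/4$. Hence $\frac12(\im\chi)^2\le N^2\delta^2t^2+\alpha/16$. Integrating, and using $Qe^{-Q/2}\le1$, we obtain
\[
\Delta_n(z)\ge\frac{z^2}{2\pi}\int_{-t_0}^{t_0}\alpha\Bigl(e^{-Q}-\frac1{16}e^{-Q/4}\Bigr)dt-\frac{C_fz}n .
\]
Finally, $\alpha(2t)\le4\alpha(t)$ and $Q(2t)/4\ge Q(t)-\frac12$. A change of variable gives
\[
\int_{-t_0}^{t_0}\alpha e^{-Q/4}dt\le8\sqrt e\int_{-t_0}^{t_0}\alpha e^{-Q}dt .
\]
As $8\sqrt e<16$, the integral in the bound for $\Delta_n(z)$ is nonnegative.
\end{proof}

\section{The lower bound for the risk}

Let $(f_n)$ be either a constant sequence in $\cF$ or an arbitrary sequence in $\cF_s$. We show that
\begin{equation}\label{goal}
\liminf n\int_0^\infty\Delta_n\,dL\ge-\gamma_L .
\end{equation}
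By Lemma \ref{test}, this proves the lower bounds in Theorem \ref{main}(a) and (b).

Take a subsequence that realizes the lower limit. The scores have variance one, so we may assume that their laws converge. We may also assume that $\bar h_n$ and $n\bar h_n^2$ converge in $[0,\infty]$.

Suppose first that $\lim\bar h_n>0$. Then we are in the symmetric case. By (\ref{compare}) and (\ref{sym1}) with $s=\sqrt N\|b-a\|$, we have $\liminf\Delta_n(z)>0$ for every $z$. Fatou's lemma, justified by (\ref{sym2}), shows that the limit in (\ref{goal}) is $+\infty$.

Now suppose that $\bar h_n\to0$. Then $1/n\le2\bar h_n^2$ eventually. By (\ref{sym2}) or Lemma \ref{dom}, the functions $\Delta_n/\bar h_n^2$ have a common $dL$-integrable lower bound. If $n\bar h_n^2\to\infty$, then Proposition \ref{lead}(i), (\ref{compare}) and Fatou's lemma give $\liminf\bar h_n^{-2}\int\Delta_n\,dL>0$. The limit is again $+\infty$. If $n\bar h_n^2$ is bounded, then Proposition \ref{lead}(ii), Fatou's lemma and (\ref{square}) give
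\begin{equation}\label{final}
\lim n\int\Delta_n\,dL\ge\int\frac{z\phi(z)}{12}\Gamma(z,K_0)\,dL(z)
=\frac{M_1}{12}\Gamma(\zeta,K_0)\ge-\gamma_L .
\end{equation}
This proves (\ref{goal}).

Suppose that equality holds in Theorem \ref{main}(a). Then it holds in (\ref{goal}), so we are in the last case, with $Y=\psi_1(X)$. Fatou's lemma in (\ref{h}) shows that $u\in H^2$ and $K(z)\ge K_f$ for all $z$. Hence $K_0$ may be replaced by $K_f\ge K_0$ in (\ref{final}). By (\ref{square}), equality forces $K_f=K_0$, $\eta_3=0$ and $v=4\zeta/\sqrt{9+\zeta^2}$. Then $(v-2)/(3v)=c_L$, and Lemma \ref{bessel} gives the form of $f$. Part (a) is proved, and (b) will follow from (c).

\section{Examples for the maximum likelihood estimator}

\subsection{Computation of the risk for the extremal densities}

We prove Theorem \ref{main}(c). Let $f=f_c$ with $c=c_L<\frac16$. Constants may now depend on $c$. On $\{f>0\}$,
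\[
\rho''=1-c+c\rho'^2>0 .
\]
Integration by parts gives $E\rho'^2=E\rho''$ and $E\rho'^4=3E\rho'^2\rho''$. It follows that $f\in\cF_s$ and
\[
\eta_3=0,\qquad v=\frac2{1-3c}=\frac{4\zeta}{\sqrt{9+\zeta^2}},\qquad
E(\rho'^2-2\rho'')^2=1+(1-2c)^2v=K_0 .
\]
By (\ref{square}), $M_1\Gamma(\zeta,K_0)/12=-\gamma_L$.

Since $f_c$ has compact support for $c>0$, we derive the expansion directly. By equivariance we may take $\theta=0$. Let $0<z\le\log n$ and $\xi_i=\rho'(X_i-\delta)$. If $c>0$, we condition on the event that every $X_i$ has distance at least $2\delta$ from the ends of the support. At distance $d$ from an end the density is $O(d^6)$, so the complement has probability $O(n\delta^7)=O(n^{-3/2})$. The $\xi_i$ remain independent and identically distributed, and $\hat\theta_n\le\delta$ if and only if $\sum\xi_i\le0$.

The $i$th derivative of $(\rho')^j$ is $O(d^{-i-j})$ if $c>0$, a polynomial if $c=0$, and bounded if $c<0$. Hence $E|\xi_1|^5$ is bounded, and Taylor's formula gives
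\[
E\xi_1^j=\sum_{i=0}^{4-j}\frac{(-\delta)^i}{i!}\int\{(\rho')^j\}^{(i)}f+O(\delta^{5-j}),\qquad j=1,\dots,4 .
\]
The conditioning changes each term by $O(\delta^{7-j})$ only. Integration by parts gives $E\rho^{(4)}=\eta_4/3-E\rho''^2=(\eta_4-K_0)/4$, and in the same way
\begin{align*}
E\xi_1&=-\delta+\tfrac1{24}(K_0-\eta_4)\delta^3+O(\delta^4),&
E\xi_1^2&=1+\tfrac13\eta_4\delta^2+O(\delta^3),\\
E\xi_1^3&=-\eta_4\delta+O(\delta^2),&
E\xi_1^4&=\eta_4+O(\delta).
\end{align*}
So the standardized third and fourth cumulants of $\xi_1$ are $\kappa_3=-(\eta_4-3)\delta+O(\delta^2)$ and $\kappa_4=\eta_4-3+O(\delta)$. The standardized threshold is
\[
x=-\frac{\sqrt n\,E\xi_1}{\sqrt{\operatorname{Var}\xi_1}}
=z\Bigl\{1-\Bigl(\frac{K_0-\eta_4}{24}+\frac{\eta_4-3}6\Bigr)\delta^2+O(\delta^3)\Bigr\}.
\]

We use the Edgeworth expansion for sums in the following form (cf. Petrov (1975), Chapter VI, Theorem 1). Consider a family of standardized laws with bounded fifth absolute moments. Suppose that, outside each neighbourhood of zero, the moduli of their characteristic functions are uniformly bounded away from one. Then the distribution function of the normalized sum is
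\[
\Phi(x)-\phi(x)\Bigl\{\frac{\kappa_3(x^2-1)}{6\sqrt n}+\frac{\kappa_4(x^3-3x)}{24n}
+\frac{\kappa_3^2(x^5-10x^3+15x)}{72n}\Bigr\}+O(n^{-3/2}),
\]
uniformly in $x$ and in the family. The condition on the characteristic functions holds here for small $\delta$, because the law of $\xi_1$ converges in total variation to the absolutely continuous law of $\rho'(X)$. Substituting, and using symmetry, we get uniformly for $0<z\le\log n$
\begin{equation}\label{mle}
P_0(\sqrt n\,|\hat\theta_n|>z)=2\bar\Phi(z)+\frac{z\phi(z)}{12n}\Gamma(z,K_0)+O(n^{-3/2}).
\end{equation}

Let $z>\log n$. By log-concavity, $\hat\theta_n>\delta$ implies $\prod f(X_i-\delta)\ge\prod f(X_i)$. By Markov's inequality this has probability at most $(\int u(x)u(x-\delta)dx)^n$. The integral is $1-\delta^2/8+o(\delta^2)$ near zero, is continuous and less than one for $\delta>0$, and decays exponentially. So for some $\kappa>0$,
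\[
P_0(\sqrt n\,|\hat\theta_n|>z)\le2e^{-\kappa n\min(\delta^2,\delta)}\le2e^{-\kappa z\log n}.
\]
Integrate this and (\ref{mle}) with respect to $dL$. Since $L$ is bounded by a polynomial, the risk is $EL(Z)+M_1\Gamma(\zeta,K_0)/(12n)+o(1/n)$. The proof of Theorem \ref{main} is complete.

\subsection{Skew densities that depend on the sample size}

We prove Theorem \ref{skew}. Let $s=\sqrt{2n-1}$ and
\[
f_n(x)=\frac s{2n}\begin{cases}e^{sx},&x\le0,\\ e^{-x/s},&x>0.\end{cases}
\]
This density is log-concave and gives mass $1/(2n)$ to the negative half-line. Its information is $s^2/(2n)+s^{-2}(1-1/(2n))=1$. When $j$ observations lie below $\theta$, the log likelihood has slope $n(1-2j)/s$. Hence $\hat\theta_n=\min_iX_i$, and
\begin{align*}
P_0(\sqrt n\,|\hat\theta_n|\le z)
&=\Bigl(1-\frac{e^{-sz/\sqrt n}}{2n}\Bigr)^n-\Bigl(1-\frac1{2n}\Bigr)^ne^{-z\sqrt n/s}\\
&\to\exp\bigl(-\tfrac12e^{-\sqrt2z}\bigr)-\exp\bigl(-\tfrac12-z/\sqrt2\bigr).
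\end{align*}
At $z=0$ the limit vanishes and has derivative $\sqrt{2/e}$, while $2\Phi(z)-1$ vanishes and has derivative $\sqrt{2/\pi}$. Since $e<\pi$, the theorem follows.

\begin{thebibliography}{99}
\bibitem{Ak} M. Akahira (1996), \emph{Third order efficiency implies fourth order efficiency: a resolution of the conjecture of J. K. Ghosh}, Ann. Inst. Statist. Math. 48, 365--380.
\bibitem{Be} F. Bernis (1996), \emph{Integral inequalities with applications to nonlinear degenerate parabolic equations}, in Nonlinear Problems in Applied Mathematics, SIAM, Philadelphia, 57--65.
\bibitem{Es} C.-G. Esseen (1945), \emph{Fourier analysis of distribution functions}, Acta Math. 77, 1--125.
\bibitem{GR} L. Goldstein and G. Reinert (1997), \emph{Stein's method and the zero bias transformation with application to simple random sampling}, Ann. Appl. Probab. 7, 935--952.
\bibitem{GLPV} S. Gupta, J. C. H. Lee, E. Price and P. Valiant (2022), \emph{Finite-sample maximum likelihood estimation of location}, arXiv:2206.02348.
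\bibitem{Ha} J. H\'ajek (1972), \emph{Local asymptotic minimax and admissibility in estimation}, Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1, 175--194.
\bibitem{Hu} P. J. Huber (1968), \emph{Robust confidence limits}, Z. Wahrsch. Verw. Gebiete 10, 269--278.
\bibitem{Kl} C. A. J. Klaassen (1981), \emph{Statistical Performance of Location Estimators}, Mathematical Centre Tracts 133, Amsterdam.
\bibitem{KV} C. A. J. Klaassen and S. Venetiaan (2010), \emph{Optimizing lengths of confidence intervals: fourth-order efficiency in location models}, Comm. Statist. Theory Methods 39, 1437--1448.
\bibitem{LV} P.-L. Lions and C. Villani (1995), \emph{R\'egularit\'e optimale de racines carr\'ees}, C. R. Acad. Sci. Paris S\'er. I 321, 1537--1541.
\bibitem{Pe} V. V. Petrov (1975), \emph{Sums of Independent Random Variables}, Springer, Berlin.
\bibitem{PW} J. Pfanzagl and W. Wefelmeyer (1978), \emph{A third-order optimum property of the maximum likelihood estimator}, J. Multivariate Anal. 8, 1--29.
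\bibitem{V1} S. Venetiaan (2007), \emph{Computation of expansions for the maximum likelihood estimator and its distribution function}, arXiv:0710.0909.
\bibitem{V2} S. Venetiaan (2009a), \emph{An expansion for the maximum likelihood estimator of location and its distribution function}, Braz. J. Probab. Stat. 23, 82--91.
\bibitem{V3} S. Venetiaan (2009b), \emph{A fifth order expansion for the distribution function of the maximum likelihood estimator}, arXiv:0907.4077.
\end{thebibliography}

\end{document}
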